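# Universality and Near-Optimality of Support Vector Machines with Designed Random Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel classifiers are known to be minimax optimal when the conditional probability is smooth. When only the decision boundary is smooth and the labels are noisy, both the kernel and the convex loss have been regarded as obstacles. We show that neither is an obstacle once the kernel may be designed.

Take any learner that is computed by a circuit of size $N$ and returns a linear classifier over fixed features. We construct a random kernel, independent of the data, for which the ordinary hinge-loss support vector machine (SVM) matches the risk of this learner using $N\,\mathrm{polylog}\,N$ examples. This requires a diffuse marginal and a known region of positive Bayes label with non-negligible signal. Without such a region, polynomially many examples suffice on classes closed under flipping the labels.

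As a consequence, an SVM adaptively attains the minimax rate, up to logarithms, for Hölder boundary fragments under Massart noise or a two-sided Tsybakov condition, when the marginal density is bounded above and below. For smooth enough boundaries under Massart noise in dimension at least three, no spectral algorithm with label-independent tuning attains this rate with any kernel. Our kernels depend on the sample size and are very ill-conditioned. The results concern the exact minimizer without an intercept.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent draws from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$ with marginal $\mu$, and put $f_\rho^*(x)=\mathbb E[Y\mid X=x]$. The risk and the excess risk of a function $f$ are
$$
\mathcal L_\rho(f)=\mathbb P\big(Yf(X)\le 0\big),\qquad \mathcal E(f)=\mathcal L_\rho(f)-\inf_g\mathcal L_\rho(g).
$$
We ask how small the excess risk of a kernel classifier can be when the kernel is chosen before the data are seen.

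Lai, Li, Huang and Lin [15] showed that spectral algorithms attain the optimal rate $n^{-a/(2a+d)}$ when $f^*_\rho$ belongs to the Sobolev space $H^a$. They end with the case of well-separated classes, which their theory does not explain. In that case $f_\rho^*$ jumps across the decision boundary. This forces $a<1/2$, so their bound is slower than $n^{-1/(2d+2)}$ however smooth the boundary is. Yet for a boundary of Hölder smoothness $\gamma$ and noise bounded away from $1/2$, the minimax rate is $n^{-\gamma/(\gamma+d-1)}$.

There are two familiar reasons to expect that kernel classifiers cannot close this gap. Estimators that are linear in the labels do not adapt to edges, and convex losses are misled by label noise. The first reason does apply to spectral algorithms. For the SVM, we prove that a suitable kernel makes it reproduce *any* learner with a small enough circuit and a fixed feature space.

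### 1.1 Our contribution

- *i)* We prove a universality theorem (Theorem 3.1). Under a diffuse marginal, and given a known region of positive Bayes label with enough signal, an SVM with a random kernel matches any fixed-feature learner of circuit size $N$ once $n\gtrsim N\ln^6 n$. Theorem 3.2 removes the known region at polynomial cost, after symmetrizing over the sign of the labels.
- *ii)* For boundary fragments under Massart noise or a two-sided Tsybakov condition, with a marginal density bounded above and below, we obtain an SVM that is minimax optimal up to logarithms (Theorem 3.4). It adapts to the noise exponent and to every smoothness up to a prescribed bound. Under Massart noise with $d\ge3$, linear smoothers cannot beat $n^{-1/2}$ (Theorem 3.3).
- *iii)* We transfer polynomial-time proper learners of halfspaces to SVMs with polynomial-time kernels, for marginals with at most exponentially large densities. We also show that certain lower bounds against all random kernels would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Section 4).

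### 1.2 Related works

Optimal rates for smooth boundaries go back to [17, 21], and the two-sided noise condition that we use is from [3]. Such rates are attained by minimizing the 0–1 loss and, under related conditions, by deep networks [12]. The SVM rates of [11, 20] are governed by noise exponents and by the dimension, and do not improve with higher-order smoothness of the boundary. The scaling arguments of [18] treat noiseless labels. In regression, [13] separates deep networks from linear estimators on piecewise smooth functions. We know of no earlier SVM that attains the rates for boundaries of arbitrary smoothness under label noise.

Failures of convex surrogates under noise are proved in [2, 6, 16] for given linear features. The lower bound of [5] allows arbitrary kernels, but concerns approximate minimizers of the population surrogate risk with a free intercept. Lower bounds based on the dimension of the feature space [14] remain valid for our kernels.

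Several of our tools have precedents. Abbe and Sandon [1] showed that stochastic gradient descent on a designed neural network can emulate any efficient learner, and our result is a convex counterpart. Circuits were encoded in linear programs in [7], and in quadratic programs with geometrically decreasing weights in [8]. Those reductions write the whole program. Here we choose only the kernel, while a random noisy sample supplies the loss, and the same kernel must also predict at test points. Kernels with a narrow diagonal spike appear in [10]. Isolating single items by hashing is standard in sketching [9].

## 2 Preliminaries

### 2.1 Support vector machines

For a positive semidefinite kernel $K$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, the SVM is
$$
\hat f_K=\operatorname*{arg\,min}_{f\in\mathcal H_K}\ \frac12\|f\|_{\mathcal H_K}^2+\sum_{i=1}^n\big(1-Y_if(X_i)\big)_+ .
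$$
Any other regularization parameter is obtained by rescaling $K$. The objective is strictly convex, so $f=\hat f_K$ if and only if, for some $\alpha\in[0,1]^n$,
$$
f=\sum_i\alpha_iY_iK(X_i,\cdot),\qquad \alpha_i=1\ \text{ if } Y_if(X_i)<1,\qquad \alpha_i=0\ \text{ if } Y_if(X_i)>1. \tag{1}
$$
A *random kernel* is drawn independently of the sample, as in random feature methods. Expectations are over both the kernel and the sample.

### 2.2 Spectral algorithms

A *linear smoother* has the form $\hat f(x)=\sum_i w_i(x)Y_i$. The weights may depend on $X_1,\dots,X_n$ and on independent randomness, but not on the labels. Every spectral algorithm of [15], including gradient flow and kernel ridge regression, is a linear smoother when its kernel and regularization parameter are chosen without the labels.

### 2.3 Learners with fixed features

**Definition 1.** A *learner* $\mathcal A$ consists of a sample size $m$, a measurable map $\mathrm{code}:\mathcal X\to\{\pm1\}^B$, measurable features $\psi_1,\dots,\psi_D:\mathcal X\to[-1,1]$, and a Boolean circuit of fan-in two. Given a sample $S$ of size $m$, the circuit maps $(\mathrm{code}(X_i),Y_i)_{i\le m}$ to $z\in\{0,1\}^D$, and the learner returns
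$$
\mathcal A(S)=\sum_{j=1}^D z_j\psi_j .
$$
Its *size* $N$ is the total number of inputs, gates and outputs. Its risk is $\mathcal R_\rho(\mathcal A)=\mathbb E_{S\sim\rho^m}\mathcal L_\rho(\mathcal A(S))$.

Coefficients with finitely many binary digits are covered by using the features $\pm2^{-l}\psi_j$. Some restriction on the feature space is unavoidable. Indeed, by (1), $\hat f_K$ lies in a space of dimension at most $n$ that is determined without the labels.

**Notations.** We write $\rho^-$ for the law of $(X,-Y)$, and $x=(x',x_d)$ for points of $[0,1]^d$. The constants $c,C>0$ may change from line to line.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Diffuse marginal).** For a known finite measurable partition $\mathcal Q$ of $\mathcal X$, every cell $Q\in\mathcal Q$ has $\mu(Q)\le n^{-3}$.

On a cube, one fine grid serves all marginals with a given bound on the density.

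**Assumption 2 (Anchor).** For a known set $W$ and a known $\theta\in(0,1]$, we have $f^*_\rho\ge0$ on $W$ and $\int_Wf^*_\rho\,d\mu\ge\theta$.

**Assumption 3 (Smooth boundary).** Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\gamma>0$ and $\kappa,L\ge1$. The density of $\mu$ lies in $[1/L,L]$. There is a function $b:[0,1]^{d-1}\to[1/4,3/4]$ with $\|b\|_{C^\gamma}\le L$ such that, almost everywhere,
$$
L^{-1}|x_d-b(x')|^{\kappa-1}\le f_\rho^*(x)\operatorname{sign}(x_d-b(x'))\le L|x_d-b(x')|^{\kappa-1}.
$$
We denote this class by $\mathcal P(\gamma,\kappa,L)$.

The case $\kappa=1$ is Massart noise, in which the flip probability is any measurable function bounded by $(1-1/L)/2$. It includes noiseless labels. No continuity of $f^*_\rho$ or of the density is assumed.

### 3.2 Universality of support vector machines

In the next two theorems, $C$ is a universal constant and $n\ge2$.

**Theorem 3.1 (Universality).** *Let $\mathcal A$ be a learner of size $N$, and suppose that $n\ge C\theta^{-3}N\ln^6n$. There is a random bounded kernel $K$, whose law depends only on $(\mathcal A,n,\mathcal Q,W,\theta)$, such that every $\rho$ satisfying Assumptions 1 and 2 has*
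$$
\mathbb E\,\mathcal L_\rho(\hat f_K)\le\mathcal R_\rho(\mathcal A)+\frac2n .
$$

**Theorem 3.2 (Universality without an anchor).** *Let $\mathcal A$ be a learner of size $N$. There is a random bounded kernel $K$, whose law depends only on $(\mathcal A,n,\mathcal Q)$, such that every $\rho$ satisfying Assumption 1 has*
$$
\mathbb E\,\mathcal L_\rho(\hat f_K)\le\frac{\mathcal R_\rho(\mathcal A)+\mathcal R_{\rho^-}(\mathcal A)}2+C\Big(\frac{N^2\ln^{12}n}{n}\Big)^{1/3}.
$$

Theorem 3.2 assumes nothing about the labels. The symmetrization is needed because flipping all labels changes $\hat f_K$ to $-\hat f_K$.

The proof rests on three ideas. First, two randomly chosen groups of training points act as a logic gate. Their mislabeled points nearly cancel, and the kink of the hinge loss holds one coordinate of the solution at exactly $+1$ or $-1$. Second, hashing lets these gates read an independent subsample. Third, because a kernel is symmetric, reading the sample disturbs the predictions by far more than the size of the desired output. The gate values are exact, however, so this disturbance is exactly linear in the labels. We cancel it with a negative semidefinite term and restore positivity with a spike that almost no test point sees.

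### 3.3 Minimax optimality for smooth boundaries

**Theorem 3.3 (Lower Bound).** *Let $L$ be large enough in terms of $(d,\gamma,\kappa)$. There is $c>0$, independent of $n$, such that the following hold.*

*(a) Every learning method, randomized or not, satisfies*
$$
\sup_{\rho\in\mathcal P(\gamma,\kappa,L)}\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-\frac{\gamma\kappa}{\gamma(2\kappa-1)+d-1}} .
$$

*(b) If $d\ge3$, every linear smoother satisfies $\sup_{\rho\in\mathcal P(\gamma,1,L)}\mathbb E\,\mathcal E(\hat f)\ge c\,n^{-1/2}$.*

Part (a) is the classical rate [3, 17, 21]. We include a proof for our version of the class.

**Theorem 3.4 (Upper Bound).** *Fix $d\ge2$, $\gamma_0>0$ and $r>d/2$. There are a constant $a=a(d,\gamma_0)$ and random continuous kernels $K_n$ on $[0,1]^d$, each with RKHS equal to $H^r$ as a set, such that for all $\gamma\in(0,\gamma_0]$, $\kappa\ge1$, $L\ge1$ and $n\ge2$,*
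$$
\sup_{\rho\in\mathcal P(\gamma,\kappa,L)}\mathbb E\,\mathcal E(\hat f_{K_n})\le C\Big(\frac{\ln^an}{n}\Big)^{\frac{\gamma\kappa}{\gamma(2\kappa-1)+d-1}},
$$
*where $C$ is independent of $n$. The kernels do not depend on $\gamma$, $\kappa$ or $L$.*

Thus a single SVM, with no validation step, is minimax optimal up to logarithms. Under Massart noise with $d\ge3$ and $\gamma>d-1$, it is polynomially better in the worst case than every linear smoother. Freedom to choose the kernel is therefore not enough on its own, and the hinge loss plays a real part.

## 4 Applications in High Dimension

The construction also preserves computational efficiency.

**Corollary 4.1.** *Let $\mathcal P_d$ be a class of distributions on $[-1,1]^d\times\{\pm1\}$, closed under $\rho\mapsto\rho^-$, whose marginals have densities at most $2^{\mathrm{poly}(d)}$. Suppose that a randomized algorithm rounds the inputs to polynomially many bits, runs in time $\mathrm{poly}(d,1/\epsilon)$, and returns a halfspace in the rounded coordinates with expected risk at most $\eta_0+\epsilon$ on $\mathcal P_d$. Then an SVM with $\mathrm{poly}(d,1/\epsilon)$ examples has expected risk at most $\eta_0+2\epsilon$ on $\mathcal P_d$. Its random kernel can be drawn and evaluated exactly in polynomial time.*

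For example, [4] gives a polynomial-time proper learner with risk $\eta_0+\epsilon$ for halfspaces on the unit ball with inverse-polynomial margin and Massart noise of level $\eta_0<1/2$. Under the density bound, an SVM inherits this guarantee. With the linear kernel, no convex surrogate achieves it for all marginals [6].

**Corollary 4.2.** *Suppose that $\mathrm{NP}\subseteq\mathrm{P/poly}$. For any $\psi_1,\dots,\psi_D:\mathcal X\to\{\pm1\}$, there is an SVM with a random kernel and $n=\mathrm{poly}(D,1/\epsilon)$ such that every $\rho$ satisfying Assumption 1 has*
$$
\mathbb E\,\mathcal L_\rho(\hat f_K)\le\inf_{w\in\mathbb R^D}\mathcal L_\rho\Big(\sum_jw_j\psi_j\Big)+\epsilon .
$$

A superpolynomial *sample* lower bound for this task, valid for all random kernels, would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

**Limitations.** Our kernels are not proposed for practical use. The decision values are exponentially small in the depth of the circuit, so the SVM must be solved to high precision. In Theorem 3.4, the equivalence between the RKHS norm and the usual Sobolev norm is not uniform in $n$. The guarantees hold on average over the kernel for each $\rho$, and we do not claim that one realization works for all $\rho$.

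## 5 Discussion

For diffuse marginals and classes closed under flipping the labels, an SVM with a designed random kernel can do whatever an efficient learner can do with a fixed feature space. It can resist label noise, follow a smooth boundary and select a model. Known lower bounds for linear estimators, or for convex losses with given features, therefore do not extend to kernel classifiers as a whole.

Three questions remain open. Does a deterministic kernel suffice in Theorem 3.4? Can one kernel serve all sample sizes? Is a smooth loss, such as the logistic loss, also universal?

## References

1. E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
2. P. Awasthi, M.-F. Balcan, N. Haghtalab and R. Urner. Efficient learning of linear separators under bounded noise. *COLT*, 2015.
3. R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inform. Theory*, 2008.
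4. S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*, 2020.
5. A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.
6. I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
7. D. Dobkin, R. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 1979.
8. J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
9. G. Frahling, P. Indyk and C. Sohler. Sampling in dynamic data streams and applications. *SoCG*, 2005.
10. M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
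11. T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 2021.
12. T. Hu, R. Liu, Z. Shang and G. Cheng. Minimax optimal deep neural network classifiers under smooth decision boundary. arXiv:2207.01602.
13. M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. *AISTATS*, 2019.
14. P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
15. J. Lai, Z. Li, D. Huang and Q. Lin. The optimality of kernel classifiers in Sobolev space. *ICLR*, 2024.
16. P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
17. E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
18. J. Paccolat, S. Spigler and M. Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754.
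19. N. Pippenger and M. Fischer. Relations among complexity measures. *J. ACM*, 1979.
20. I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 2007.
21. A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.
22. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix

We first prove the universality theorems (A.1–A.3). We then prove the upper bound (A.4), the lower bounds (A.5) and the corollaries (A.6).

### A.1 A kernel that evaluates a circuit

This subsection is deterministic. Fix a partition of $\mathcal X$ into $M$ cells, some of which are called *reading cells*. Let $u_1,\dots,u_J:\mathcal X\to\{-1,0,1\}$ be constant on cells and zero outside the reading cells. Put
$$
s_j=\sum_{i=1}^nY_iu_j(X_i).
$$

**Programs.** Fix an integer $T\ge1$. A *program* has nodes $0,1,\dots,G$ with values $w_g\in\{\pm1\}$. Node $0$ has depth $0$ and value $w_0=1$. Every other node has value $w_g=\operatorname{sign}t_g$ and is of one of two kinds.

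- For each $j\le J$ and each odd $l$ with $|l|<2T$, there is one *input node* $g=(j,l)$. It has depth $1$ and $t_g=2s_j-lw_0$.
- A *NAND node* has two earlier parents $h,h'\ge1$ and $t_g=w_0-w_h-w_{h'}$. Its depth is one more than the larger depth of its parents.

Nodes $o(1),\dots,o(D)$ give the outputs $z_j=(1+w_{o(j)})/2$. We can write
$$
t_g=2s_j\mathbb I\{g=(j,l)\}+\sum_hc_{gh}w_h,
$$
where $|c_{gh}|\le2T$, and $c_{gh}=0$ unless $h$ has smaller depth than $g$. If $|s_j|\le T$ for all $j$, then
$$
1\le|t_g|\le4T-1,\qquad\sum_lw_{(j,l)}=2s_j. \tag{2}
$$
The identity holds because exactly $T+s_j$ of the $2T$ values of $l$ are below $2s_j$.

**The kernel.** Let $V_0$ and $V_{g,+},V_{g,-}$, for $1\le g\le G$, be disjoint sets that avoid the reading cells. Let $V$ be their union, and fix $\sigma:V\to\{\pm1\}$. Take numbers $1\le k\le\Lambda$, and assume that $G,J,D,T,\Lambda\le n$. Put
$$
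\varepsilon=\frac1{100Mn^4},\qquad\varepsilon_g=\varepsilon^{\mathrm{depth}(g)},\qquad\varepsilon_*=\varepsilon\min_g\varepsilon_g .
$$
Define $\Phi:\mathcal X\to\mathbb R^{G+1}$ by requiring that, for all $\xi\in\mathbb R^{G+1}$,
$$
\langle\xi,\Phi(x)\rangle=
\begin{cases}
\sigma(x)\,\xi_0,&x\in V_0,\\[2pt]
\sigma(x)\big(\xi_0+\varepsilon_g(\xi_0\mp\xi_g)\big),&x\in V_{g,\pm},\\[2pt]
2k\varepsilon\sum_{j,l}\xi_{(j,l)}u_j(x)+\varepsilon_*\sum_{j\le D}\frac{\xi_0+\xi_{o(j)}}2\,\psi_j(x),&x\notin V .
\end{cases}
$$
Let $A$ be the symmetric matrix with
$$
A_{00}=\Lambda,\qquad A_{gg}=\frac{k\varepsilon_g}4\ \ (g\ge1),\qquad A_{gh}=-k\varepsilon_gc_{gh}\ \text{ if }\mathrm{depth}(h)<\mathrm{depth}(g),
$$
and with zero entries between distinct nodes of equal depth. Write $x\sim\tilde x$ when $x$ and $\tilde x$ lie in the same reading cell. Set
$$
K(x,\tilde x)=\Phi(x)^{\top}A^{-1}\Phi(\tilde x)+4k\varepsilon\Big[MJ\,\mathbb I\{x\sim\tilde x\}-\sum_{j=1}^Ju_j(x)u_j(\tilde x)\Big]. \tag{3}
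$$

For $U\subseteq V$, let $n^\pm(U)$ be the number of sample points in $U$ with $\sigma(X_i)Y_i=\pm1$. We call these points positive and negative.

**Lemma A.1.** *The kernel (3) is positive semidefinite. Suppose that $|s_j|\le T$ for all $j$, and that*

- *(C1) $|n^-(V_{g,+})-n^-(V_{g,-})|\le k/2$ and $n^+(V_{g,\pm})\ge4Tk$ for all $g\ge1$;*
- *(C2) $V\setminus V_0$ contains at most $\Lambda-1$ sample points;*
- *(C3) $n^+(V_0)-n^-(V_0)\ge2\Lambda$.*

*Then $\sigma\hat f_K\ge1$ on $V$, and for $x\notin V$,*
$$
\hat f_K(x)=\varepsilon_*\sum_{j=1}^Dz_j\psi_j(x)+4k\varepsilon MJ\sum_{i:\,X_i\sim x}Y_i. \tag{4}
$$

*Proof.* **Step 1 (positivity).** For $g\ne h$ we have $|A_{gh}|\le8T\sqrt\varepsilon\sqrt{A_{gg}A_{hh}}$. Since $8TG\sqrt\varepsilon<1$, the matrix $A$ becomes strictly diagonally dominant after its diagonal is normalized. Hence $A$ is positive definite.

The values of $u_1,\dots,u_J$ on the reading cells form a matrix of squared operator norm at most $MJ$. Therefore the bracket in (3) is also positive semidefinite.

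**Step 2 (dual weights).** Let $w$ be the vector of values of the program. We construct $\alpha\in[0,1]^n$ such that
$$
Aw=\sum_i\alpha_iY_i\Phi(X_i). \tag{5}
$$
Give weight $1$ to all points outside $V$ and to all negative points. Give weight $0$ to the positive points of $V_{g,-w_g}$. Let the positive points of $V_{g,w_g}$ share a total weight $\beta_g$ equally, and let those of $V_0$ share a total weight $\beta_0$ equally.

For $g\ge1$, put $\delta_g=n^-(V_{g,w_g})-n^-(V_{g,-w_g})$. Coordinate $g$ of (5) reads
$$
\frac{k\varepsilon_gw_g}4-k\varepsilon_g\sum_hc_{gh}w_h-k\sum_h\varepsilon_hc_{hg}w_h
=-\varepsilon_gw_g(\beta_g-\delta_g)+2k\varepsilon s_j\mathbb I\{g=(j,l)\}+\varepsilon_*r_g .
$$
Here $r_g$ comes from the output features and satisfies $|r_g|\le nD$. Input nodes have $\varepsilon_g=\varepsilon$, and $\varepsilon_h\le\varepsilon\varepsilon_g$ whenever $c_{hg}\ne0$. Multiplying by $w_g/\varepsilon_g$ therefore gives
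$$
\beta_g=k\big(|t_g|-\tfrac14\big)+\delta_g+e_g,\qquad|e_g|\le\varepsilon(2kTG+nD)\le\tfrac14 .
$$
By (2) and (C1), this solution lies in $[0,4Tk]$, so $0\le\beta_g\le n^+(V_{g,w_g})$.

Coordinate $0$ of (5) reads
$$
\beta_0-n^-(V_0)=\Lambda-\sum_{g\ge1}\big(\beta_g-n^-(V_{g,+})-n^-(V_{g,-})\big)+e_0,
$$
where $|e_0|\le\varepsilon(2kTG+n+nD)\le1$. By (C2), the sum has absolute value at most $\Lambda-1$. The right side thus lies in $[0,2\Lambda]$, and (C3) gives $0\le\beta_0\le n^+(V_0)$. So (5) holds with $\alpha\in[0,1]^n$.

**Step 3 (optimality).** Let $f=\sum_i\alpha_iY_iK(X_i,\cdot)$. All points in reading cells have weight $1$, so (3) and (5) give
$$
f(x)=\langle w,\Phi(x)\rangle+4k\varepsilon\Big[MJ\sum_{i:\,X_i\sim x}Y_i-\sum_js_ju_j(x)\Big].
$$
On $V$ the bracket vanishes. Hence $\sigma f=1$ on $V_0$ and on $V_{g,w_g}$, while $\sigma f=1+2\varepsilon_g$ on $V_{g,-w_g}$.

Outside $V$, the input nodes contribute $4k\varepsilon\sum_js_ju_j(x)$ to $\langle w,\Phi(x)\rangle$, by (2). This cancels the last term exactly. So $f$ equals the right side of (4), and $|f|\le\varepsilon(D+4kMJn)<1$ there.

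It remains to check (1). Points outside $V$ and negative points have $Y_if(X_i)<1$ and weight $1$. Positive points of $V_{g,-w_g}$ have $Y_if(X_i)>1$ and weight $0$. All other points have $Y_if(X_i)=1$. Therefore $f=\hat f_K$. ∎

### A.2 Reading a subsample

Refine $\mathcal Q$ so that $\mathrm{code}$ is constant on cells, and put $T=\lceil20\ln n\rceil$. Arrange $mT$ *slots* in $m$ rows of length $T$. Every cell independently receives a *mark* with three independent parts:

- a *role*, which equals each given slot with probability $1/n$ (the other roles are specified in A.3);
- a uniform tag $\tau\in\{\pm1\}^T$;
- a uniform sign.

The reading cells are those whose role is a slot. For each slot, take as functions $u_j$ the indicator of its cells, together with the products of this indicator with each coordinate of $\mathrm{code}$ and of $\tau$. Then $J=mT(B+T+1)\le NT^2$.

By Assumption 1, the sample points lie in distinct cells with probability at least $1-1/(2n)$. On this event, let $U_i$ be the mark of the cell containing $X_i$. Off this event, let the $U_i$ be fresh independent marks. In this way $U_1,\dots,U_n$ are i.i.d. and independent of the sample. All counts and statistics below are computed from the $U_i$, and they agree with the true ones when the cells are distinct.

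In each row, select the example in the first slot that contains exactly one example. If there is no such slot, use a fresh draw from $\rho$. Call the resulting sample $S'$. Given the $U_i$, it has law $\rho^m$ and is independent of the examples whose role is not a slot.

**Lemma A.2.** *There is a program with $N\le G\le CNT^3$, depending only on $\mathcal A$ and $T$, with the following property. Except with probability $Cn^{-2}$, all $|s_j|\le T$ and the outputs of the program are those of the circuit of $\mathcal A$ on $S'$. On the same event, flipping all labels produces the outputs for $S'$ with its labels flipped.*

*Proof.* The number of examples in a slot is binomial with parameters $(n,1/n)$. It exceeds $T$ with probability at most $1/T!$. Given the examples in earlier slots of a row, the numbers in later slots are again binomial, and the probability that the row has no slot with exactly one example is at most $(1-c_0)^T$ with $c_0=1/4$. To see this, expose the $T$ slots in order and stop if one exceeds $T$ examples. Until then at most $T^2$ examples have been used, so for large $n$ the next slot has exactly one example with conditional probability at least $1/4$. The stopping event has already been counted.

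*Accept* a slot if all its $T$ tag statistics have absolute value $1$. A slot with one example is accepted, and an empty slot is rejected. For a slot with two or more examples, the tag statistics are independent sums of that many uniform signs. Each has absolute value $1$ with probability at most $3/4$, so the slot is accepted with probability at most $(3/4)^T$.

There are at most $n$ slots, and $(3/4)^T\le n^{-5}$. A union bound shows that all these failures together have probability at most $Cn^{-2}$. None of them is affected by flipping the labels.

Outside the failure event, the first accepted slot of each row contains the selected example $(X,Y)$. Its indicator statistic is $Y$, and its code statistics are $Y\,\mathrm{code}(X)$. The sign of $s_j$ and the event $|s_j|=1$ are each determined by at most four input nodes. Hence $O(J)$ NAND nodes recover $(\mathrm{code}(X),Y)$ for all rows.

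Append the circuit of $\mathcal A$, rewritten with $O(N)$ NAND nodes, and pad with unused nodes if necessary. There are $2TJ$ input nodes, which gives the bound on $G$. ∎

### A.3 Proofs of the universality theorems

*Proof of Theorem 3.1.* Put
$$
k=\lceil128T^2/\theta\rceil,\qquad v=8Tk/\theta,\qquad\Lambda=4Gv .
$$
For a large enough universal $C$, the hypothesis gives $n\ge16\Lambda/\theta$.

Besides the slots, a cell has role $(g,+)$ or $(g,-)$ with probability $v/n$ each, for every $g\ge1$. It has role $0$ with probability $1/4$, and is otherwise idle. These probabilities sum to at most one. Let $V_{g,\pm}$ and $V_0$ be the intersections of $W$ with the cells of the corresponding role. Take $\sigma=1$ and use the kernel (3).

Let $\pi_\pm=\mathbb P(X\in W,\,Y=\pm1)$, so that $\pi_+-\pi_-\ge\theta$. For $U=V_{g,+}$ and for $U=V_{g,-}$, the count $n^\pm(U)$ is binomial with mean $v\pi_\pm\le v$. We have $T\le v$ and $\sqrt{vT}\le k/4$. By Bernstein's inequality, each count is within $k/4$ of its mean, except with probability $2e^{-3T/8}\le2n^{-7}$.

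When all these counts are within $k/4$ of their means, (C1) holds because $v\pi_+\ge8Tk$. Condition (C2) holds because $2G(v+k/2)\le\Lambda-1$.

The variable $n^+(V_0)-n^-(V_0)$ has mean at least $n\theta/4\ge4\Lambda$. By Hoeffding's inequality, (C3) fails with probability at most $e^{-n\theta^2/128}\le n^{-2}$.

Combining these bounds with A.2, Lemma A.1 applies with $\sum_jz_j\psi_j=\mathcal A(S')$, except with probability $1/n$. On this event, $\hat f_K$ has the Bayes sign on $V\subseteq W$. Elsewhere it equals $\varepsilon_*\mathcal A(S')$, apart from the cells that contain sample points, whose total mass is at most $n^{-2}$. Hence $\mathcal L_\rho(\hat f_K)\le\mathcal L_\rho(\mathcal A(S'))+n^{-2}$. Taking expectations proves the theorem. ∎

*Proof of Theorem 3.2.* Define $k,v,\Lambda$ as above with $\theta=1/2$, and put
$$
p=(\Lambda^2/n)^{1/3}\le C\big(N^2\ln^{12}n/n\big)^{1/3}.
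$$
We may assume that $p\le1/4$, since otherwise the claim is trivial. Use the same construction with three changes: $W=\mathcal X$, role $0$ has probability $p$, and $\sigma$ is the random sign of the cell.

The variables $\sigma(X_i)Y_i$ are now independent uniform signs. The previous concentration argument gives (C1) and (C2) both for the sample and for the sample with flipped labels.

Let $Z=n^+(V_0)-n^-(V_0)$. This variable is symmetric and independent of $S'$. By Chebyshev's inequality, $V_0$ contains at least $np/2$ sample points, except with probability $4/(np)$. A sum of $n_0$ uniform signs takes any given value with probability at most $n_0^{-1/2}$. Therefore
$$
\mathbb P(|Z|<2\Lambda)\le\frac4{np}+\frac{C\Lambda}{\sqrt{np}}\le Cp .
$$

If $Z\ge2\Lambda$, Lemma A.1 gives $\hat f_K=\varepsilon_*\mathcal A(S')$ outside $V$ and the occupied cells. If $Z\le-2\Lambda$, apply the lemma to the flipped sample, whose SVM is $-\hat f_K$. This gives $\hat f_K=-\varepsilon_*\mathcal A(S'^-)$ on the same set, where $S'^-$ is $S'$ with flipped labels. The function $-\mathcal A(S'^-)$ has expected $\rho$-risk $\mathcal R_{\rho^-}(\mathcal A)$.

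Each of the two cases has probability at most $1/2$ and is independent of $S'$. Finally, $\mathbb E\,\mu(V)=p+2Gv/n\le Cp$, and the remaining failures cost at most $2/n\le Cp$. Adding these terms proves the theorem. ∎

### A.4 Upper bound on excess risk

**Lemma A.3.** *Fix $d$ and $\gamma_0$. For all large $m$, there is a learner $\mathcal A_m$ that uses $2m$ examples and has size at most $m(\ln m)^{C(d,\gamma_0)}$. Its code is a binary truncation of $x$, and its features are polynomial on the cubes of a dyadic grid. For $\gamma\le\gamma_0$ and $\rho\in\mathcal P(\gamma,\kappa,L)$, its expected excess risk is at most $C\Delta^\kappa$, where*
$$
\Delta=\Big(\frac{\ln m}m\Big)^{\frac\gamma{\gamma(2\kappa-1)+d-1}} .
$$

*Proof.* Constants in the statistical bounds may depend on $d,\gamma_0,\gamma,\kappa,L$, and we may take $m$ large in terms of them.

**Step 1 (comparing two boundaries).** Let $I\subseteq[0,1]^{d-1}$ be a dyadic cube of side $h$, and let $P:I\to\mathbb R$. Write $\bar P$ for $P$ clipped to $[0,1]$. Define $e(P)$ so that $h^{d-1}e(P)^\kappa$ is the excess risk of $x_d-P(x')$ within the column $I\times[0,1]$. By Assumption 3, this excess risk is comparable to $\int_I|\bar P-b|^\kappa$. Jensen's inequality then gives
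$$
c\,h^{1-d}\int_I|\bar P-b|\le e(P)\le C\sup_I|P-b| . \tag{6}
$$

Within the column, the difference between the 0–1 losses of $P$ and $b$ has mean $h^{d-1}e(P)^\kappa$. By (6), its second moment is at most $Ch^{d-1}e(P)$.

Let $\zeta=h^{1-d}\ln m/m$, and suppose that $\zeta\le1$. Apply Bernstein's inequality with $m$ examples and a union bound over any $m^{O(1)}$ fixed pairs $(I,P)$. With probability $1-1/m$, each empirical mean, divided by $h^{d-1}$, differs from $e(P)^\kappa$ by at most
$$
C\big(\sqrt{e(P)\zeta}+\zeta\big)\le\tfrac12e(P)^\kappa+C\zeta^{\kappa/(2\kappa-1)} .
$$
Consequently, if $P$ makes no more training errors in the column than $\tilde P$, then
$$
e(P)\le3e(\tilde P)+C\zeta^{1/(2\kappa-1)} . \tag{7}
$$

**Step 2 (the learner).** Let $P_\vartheta$, for $\vartheta\in\mathbb R^q$, be the polynomials of degree at most $\lfloor\gamma_0\rfloor$ in the coordinates that rescale $I$ to the unit cube. We use the maximum norm on $\vartheta$. Put $j_0=\lceil\log_2\ln m\rceil$ and $R=4^{j_0}$.

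For each dyadic $h\le1$ with $h^{1-d}\le m$, and each cube $I$ of side $h$, start from $\vartheta_{j_0-1}=0$. For $j=j_0,\dots,\lceil\log_2m\rceil$, let $\vartheta_j$ minimize the number of errors in the column, on the first $m$ examples, over the grid
$$
\vartheta_{j-1}+2^{-j}\{-R,\dots,R\}^q .
$$
Each pair $(h,j)$ gives a piecewise polynomial boundary. Return $x_d-P(x')$ for the boundary $P$ that makes the fewest errors on the other $m$ examples. Ties are broken in a fixed order.

All possible candidates lie in a fixed set of $m^{O(1)}$ pairs $(I,\vartheta)$, so (7) applies to them.

**Step 3 (risk).** Choose the dyadic $h$ with $h^\gamma\asymp\Delta$. Then $\zeta^{1/(2\kappa-1)}\asymp\Delta$. In each cube, Taylor's theorem gives $\vartheta^*$ with $|\vartheta^*|\le C$ and $\sup_I|P_{\vartheta^*}-b|\le C\Delta$.

Since $b\in[1/4,3/4]$, we have $|\bar P_\vartheta-b|\ge\min(|P_{\vartheta-\vartheta^*}|,1/4)-C\Delta$. The average of $\min(|P_\omega|,1/4)$ over $I$ is at least $c\min(|\omega|,1)$. This follows from compactness when $|\omega|=1$, and from monotonicity and concavity along rays in general. Thus (6) gives
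$$
c\min(|\vartheta-\vartheta^*|,1)-C\Delta\le e(P_\vartheta)\le C\big(|\vartheta-\vartheta^*|+\Delta\big).
$$

Suppose that $2^{-j}\ge\Delta$ and that the $j$th grid contains a point within $2^{-j}$ of $\vartheta^*$. By (7),
$$
e(P_{\vartheta_j})\le C_02^{-j},\qquad\min(|\vartheta_j-\vartheta^*|,1)\le C_02^{-j},
$$
with $C_0$ independent of $j$. For large $m$, we have $|\vartheta^*|\le2^{j_0}$, $C_02^{-j_0}<1$ and $2C_0\le R$. Hence the supposition holds at $j_0$, and it passes from $j$ to $j+1$ as long as $2^{-j-1}\ge\Delta$.

At the last such $j$, every column has $e(P_{\vartheta_j})\le C\Delta$. So one candidate has total excess risk at most $C\Delta^\kappa$. Now condition on the first half of the sample, and apply (7) with $I=[0,1]^{d-1}$ to the second half. The selected boundary also has excess risk at most $C\Delta^\kappa$. The failure events add $O(1/m)\le C\Delta^\kappa$.

**Step 4 (size).** Truncate each coordinate to $\lceil\ln^2m\rceil$ bits. This preserves the cube containing an example. It changes $X_d-P_\vartheta(X')$ by at most $m^{O(1)}2^{-\ln^2m}$. The density is bounded, so a union bound shows that, with probability $1-1/m$, truncation changes the prediction of no candidate on any example.

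For each $h$, a multitape Turing machine can merge-sort the examples by cube. It then makes polylogarithmically many passes over the block of each cube, using exact arithmetic on numbers of polylogarithmic length. The total time is $m\,\mathrm{polylog}\,m$. By [19], a multitape machine running in time $t$ is simulated by circuits of size $O(t\log t)$.

The outputs are the signed binary digits of the coefficients, with zeros for the unselected values of $h$. The features are $x_d$ and the signed dyadic multiples of the monomials on each cube, all divided by one common constant. There are $m\,\mathrm{polylog}\,m$ of them. ∎

*Proof of Theorem 3.4.* It suffices to consider large $n$. Take $W=\{x_d\ge7/8\}$ and $\theta=1/\ln n$. Since $\int_Wf^*_\rho\,d\mu\ge L^{-2}8^{-\kappa}$, Assumption 2 holds for large $n$. Assumption 1 holds for the dyadic grid of side $2^{-\lceil\ln^2n\rceil}$.

Choose $m=\lfloor n/\ln^{a-1}n\rfloor$, with $a=a(d,\gamma_0)$ so large that Theorem 3.1 applies to $\mathcal A_m$. Together with Lemma A.3, this gives the stated rate for the kernel $K$ in (3).

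It remains to make the RKHS equal to $H^r$. The kernel $K$ has finite rank, and the functions in its RKHS are polynomial on each cell. Let $\chi_t$ be smooth functions that vanish near the faces of the cells and converge to $1$ in their interiors as $t\to0$. Let $K^{(r)}$ be a continuous kernel with RKHS $H^r$, and set
$$
K^t(x,\tilde x)=\chi_t(x)\chi_t(\tilde x)K(x,\tilde x)+tK^{(r)}(x,\tilde x).
$$
This kernel is continuous. Its RKHS is the sum of $H^r$ and a finite-dimensional space of smooth functions, so it equals $H^r$.

Fix the marks, and fix a sample and a test point $x$ that avoid the faces. As $t\to0$, every limit point of the dual weights for $K^t$ satisfies (1) for $K$. Hence $\hat f_{K^t}(x)\to\hat f_K(x)$.

Consider the event that $Y\hat f_K(X)>0$ but $Y\hat f_{K^t}(X)\le0$. Measure it using the law of the marks, Lebesgue measure on the $n+1$ inputs, and counting measure on their labels. By dominated convergence, this measure tends to zero. Choose $t$ so that it is at most $n^{-n-2}$.

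The true joint law has density at most $L^{n+1}$ with respect to this measure. So whenever $n\ge L$, the kernel $K_n=K^t$ increases the expected risk by at most $1/n$. ∎

### A.5 Lower bounds

*Proof of Theorem 3.3(a).* Let $\mu$ be uniform. Put $h=1/\lceil n^{1/(\gamma(2\kappa-1)+d-1)}\rceil$ and $\Delta=c_0h^\gamma$, with $c_0$ small. Divide $[0,1]^{d-1}$ into cubes $I$ of side $h$. Let $\phi_I$ be rescaled copies of a nonzero smooth bump with values in $[0,1]$, supported inside $I$. For $\omega_I\in\{0,1\}$, set
$$
b_\omega=\tfrac12+\Delta\sum_I\omega_I\phi_I,\qquad f_\omega^*=\tfrac12\operatorname{sign}(x_d-b_\omega)\,D_\omega^{\kappa-1}.
$$
Here $D_\omega=|x_d-b_\omega|$ where $|x_d-\frac12|\le2\Delta$, and $D_\omega=|x_d-\frac12|$ elsewhere. The ratio $D_\omega/|x_d-b_\omega|$ lies in $[1/2,2]$, so these distributions belong to the class for large $L$.

Changing one bit $\omega_I$ changes $f_\omega^*$ by at most $C\Delta^{\kappa-1}$, on a set of measure at most $4\Delta h^{d-1}$. Since $|f^*_\omega|\le1/2$, the Kullback–Leibler divergence between the two sample laws is at most $Cnh^{d-1}\Delta^{2\kappa-1}\le1/2$.

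The two Bayes labels differ between the two graphs. So the two excess risks of any classifier in the column over $I$ sum to at least $ch^{d-1}\Delta^\kappa$. Assouad's argument [22, Section 2.7.2], summed over the $h^{1-d}$ columns, gives the lower bound $c\Delta^\kappa$. ∎

*Proof of Theorem 3.3(b).* Let $\mu$ be uniform and let $b(x')=\frac12+u_0+\langle u,x'\rangle$. Draw $u_0$ uniformly from $[-1/8,1/8]$ and, independently, $u$ uniformly from $[-1/(32d),1/(32d)]^{d-1}$. Let $Y_i=\xi_i\operatorname{sign}(X_{i,d}-b(X_i'))$, where the $\xi_i$ are independent signs with mean $1/2$.

Fix a test point $x$ with $|x_d-\frac12|\le1/32$. Given $u$, the signed distance $t=x_d-b(x')$ has constant density $4$ on $[-1/16,1/16]$. A zero prediction always counts as an error, so we may assume that $\sum_iw_i(x)^2=1$.

Let $0<t\le\delta\le1/16$. Write $\hat f^\pm$ for the prediction at $x$ when the signed distance is $\pm t$, using the same inputs, weights, $u$ and $\xi$ in both cases. Put $Z_i=X_i-x$. The two labels of $X_i$ can differ only if $|Z_{i,d}-\langle u,Z_i'\rangle|\le\delta$. Over $u$, this has probability at most $C\delta/|Z_i|$. By the Cauchy–Schwarz inequality, and since $d\ge3$,
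$$
\mathbb E|\hat f^+-\hat f^-|\le C\delta\,\mathbb E\Big(\sum_i|Z_i|^{-2}\Big)^{1/2}\le C\delta\sqrt n .
$$

Given everything except $\xi$, the variable $\hat f^+$ has variance $3/4$. Its fourth moment is at most a constant times the square of its second moment. The Paley–Zygmund inequality therefore gives $\mathbb P(|\hat f^+|\ge1/2)\ge c_1>0$.

If both predictions are correct, they have opposite signs, and so $|\hat f^+|\le|\hat f^+-\hat f^-|$. Take $\delta=c_2n^{-1/2}$ with $c_2$ small. By Markov's inequality, at least one of the two predictions is wrong with probability at least $c_1/2$. Integrating over $t\in(0,\delta]$ and over $x$ shows that the average excess risk is at least $c\delta$. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 4.1.* Draw the random bits of the algorithm as part of the kernel. Once they are fixed, the algorithm is a learner of polynomial size. Its features are signed dyadic multiples of the rounded coordinates and of the constant function. A dyadic grid with $\log M=\mathrm{poly}(d,1/\epsilon)$ satisfies Assumption 1. Apply Theorem 3.2 with a large enough polynomial $n$, and average over the random bits.

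The proof of Theorem 3.2 uses only the joint law of the marks of at most $n$ cells. We may therefore generate the marks from a random polynomial of degree less than $n$ over a field with $2^{\mathrm{poly}(d,1/\epsilon)}$ elements. The law of each mark can be matched to within $n^{-3}$ in total variation, which changes the bound by $O(n^{-2})$.

The entries of $A$ and $\Phi(x)$ are rational numbers of polynomial length. Hence (3) can be evaluated exactly in polynomial time. ∎

*Proof of Corollary 4.2.* Take $\mathrm{code}=(\psi_1,\dots,\psi_D)$. Any feasible system of strict homogeneous inequalities with coefficients $\pm1$ in $D$ variables has an integer solution with $\mathrm{poly}(D)$ bits. Minimizing the number of training errors is therefore an NP optimization problem. Under the hypothesis, binary search and self-reduction give circuits of polynomial size that find a minimizer.

By the Vapnik–Chervonenkis inequality, this learner has expected risk within $\epsilon/2$ of the infimum when $m=\mathrm{poly}(D,1/\epsilon)$. The infimum is the same for $\rho$ and $\rho^-$. Theorem 3.2 with a large enough polynomial $n$ completes the proof. ∎
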